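# A Short Proof of Identifiability for Clusterwise Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hennig (2000) proved that finite mixtures of Gaussian linear regressions with fixed covariates are identifiable if the number of clusters is smaller than the number of hyperplanes needed to cover the covariates. This note gives a short, direct and self-contained proof. A single covariate point shows that a cluster has no more weight in one mixture than in the other, and the weights on both sides sum to one. Both mixtures must be finite, but only one of them has to obey the bound. The same argument yields Hennig's theorems for random covariates and for fixed partitions, under his hyperplane conditions for those models.

**Keywords:** Identifiability; Mixture of regressions; Coverage condition; Random covariates; Fixed partition model; Heppes' theorem

## 1. Introduction

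This note concerns data that come from finitely many linear regressions ("clusters"), with no record of which regression produced which observation. A cluster is described by a parameter $\theta=(\boldsymbol\beta,\sigma^2)$ in $T:=\mathbb R^{p+1}\times[0,\infty)$. At a covariate point $\mathbf x\in\mathcal X:=\mathbb R^p\times\{1\}$, its response has the Gaussian distribution

$$P_{\mathbf x,\theta}:=\mathcal N(\mathbf x'\boldsymbol\beta,\sigma^2),$$

which is a point mass if $\sigma^2=0$. The last entry of $\boldsymbol\beta$ is the intercept.

A *mixing distribution* is a probability distribution $J$ on $T$ with finite support $S(J)$, and $J(\theta)$ is the mass it gives to $\theta$. It generates at $\mathbf x$ the mixture

$$F_{\mathbf x,J}:=\sum_\theta J(\theta)\,P_{\mathbf x,\theta}.$$

**Model 1.** A design $(\mathbf x_i)_{i\in I}$ in $\mathcal X$ is given, where $I$ is any nonempty index set. The responses $Y_i$ are independent with distributions $F_{\mathbf x_i,J}$. The parameter is the mixing distribution $J$.

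A *hyperplane* is a set $\{\mathbf x\in\mathcal X:\boldsymbol\alpha'\mathbf x=0\}$ with $(\alpha_1,\dots,\alpha_p)\ne0$. For $D\subseteq\mathcal X$, let $h(D)$ be the least number of hyperplanes that cover $D$, with $h(D)=\infty$ if there is no finite cover.

**Definition 1.1.** *A parameter is identifiable on a given parameter set if any two values in that set with the same data distribution are equal. A part of the parameter is identifiable if any two such values agree in that part.*

The second notion is the "partial identifiability" of Hennig (2000). His main result, Theorem 2.2, says that $J$ is identifiable in Model 1 under the restriction $|S(J)|<h:=h(\{\mathbf x_i:i\in I\})$. Grün and Leisch (2008) give related conditions for logit mixtures, and Gormley and Frühwirth-Schnatter (2018, Section 5.2) survey the subject.

The simplest earlier proof of the full theorem that I know is Hennig's own. It quotes the identifiability of Gaussian mixtures (Yakowitz and Spragins 1968) and argues by contradiction. The two supports are ordered by size, and a design point is chosen that separates one cluster from those of the competing mixture. The mass balance at that point produces a second cluster, and the argument is repeated at a second design point.

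I keep Hennig's separating point but read the mass balance as an inequality. The inequality holds for every $\theta$, so summing it ends the proof. The ordering, the second cluster and the second design point all disappear. The one fact needed about Gaussian distributions is proved on the spot, by the familiar growth argument that goes back to Teicher (1963).

An inequality of this kind is known from the reconstruction of discrete distributions from their projections (Rényi 1952; Heppes 1956). The closest form is Lemma 2.2 of Fraiman, Moreno, and Ransford (2023). Those results assume projections whose kernels intersect pairwise only in $0$, which fails for the maps $\boldsymbol\beta\mapsto\mathbf x_i'\boldsymbol\beta$ as soon as $p\ge2$. Fraiman, Moreno, and Ransford (2024, Theorem 2.1) give a short argument for projections of mixtures, but it separates one component from all other components of *both* mixtures. For two regression mixtures with $s$ clusters each, it would require $h\ge2s$ in place of $h>s$. The contribution here is to combine the inequality with Hennig's separating point, which gives a short proof without weakening the theorem.

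Section 2 treats the main theorem. Sections 3 and 4 treat Hennig's other two models. The proofs are collected in the Appendix and use none of the results cited above.

## 2. Mixtures with Fixed Covariates

Let $h$ be the covering number of the design, as above. Hennig's examples show that $h$ clusters can already be too many for $h=2$ and $h=3$. The classical polygon example for projections shows this for every finite $h\geq 2$ (see Rényi 1952; Heppes 1956; Fraiman, Moreno, and Ransford 2024, Example 4.7).

**Example 2.1.** Let $p=1$. Put $\phi_j=a+(2j-1)\pi/(2h)$ for $j=1,\dots,h$, with $a$ chosen so that no $\cos\phi_j$ vanishes. Take the $h$ distinct design points $\mathbf x_j=(\tan\phi_j,1)$ and the $2h$ regression parameters

$$\boldsymbol\beta_k=\bigl(\sin(a+k\pi/h),\ \cos(a+k\pi/h)\bigr),\qquad k \bmod 2h.$$

Then

$$\mathbf x_j'\boldsymbol\beta_k=\frac{\cos\bigl((2k-2j+1)\pi/(2h)\bigr)}{\cos\phi_j}.$$

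This value is unchanged by the map $k\mapsto2j-1-k$, which exchanges even and odd indices. With equal weights and a common variance, the $h$ even-numbered clusters therefore give the same data distribution as the $h$ odd-numbered ones.

With fewer than $h$ clusters there is no ambiguity.

**Theorem 2.2.** *Let the mixing distributions $J$ and $\hat J$ give the same data distribution in Model 1. If $|S(\hat J)|<h$, then $J=\hat J$. It even suffices that each value of the variance occurs in fewer than $h$ members of $S(\hat J)$.*

Hennig's Theorem 2.2 is the case in which both supports have fewer than $h$ members. Two other special cases are worth recording. The first is his Corollary 2.3.

**Corollary 2.3.** *If $h=\infty$, then $J$ is identifiable among all finitely supported mixing distributions. If the design does not lie in one hyperplane, then a mixing distribution whose clusters have pairwise distinct variances shares its data distribution with no other finitely supported mixing distribution.*

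For $\theta\in T$ and a finite set $S\subset T$, consider the covariate points at which $\theta$ can be confused with a different parameter from $S$:

$$A(\theta,S):=\{\mathbf x\in\mathcal X:\ P_{\mathbf x,\theta}=P_{\mathbf x,\eta}\text{ for some }\eta\in S\setminus\{\theta\}\}.$$

All the theorems of this note rest on two properties of this set.

**Lemma 2.4.**

*(a) $A(\theta,S)$ is a union of hyperplanes, at most one for each member of $S$ that has the same variance as $\theta$.*

*(b) If $J,\hat J$ are mixing distributions with $F_{\mathbf x,J}=F_{\mathbf x,\hat J}$ at some $\mathbf x\notin A(\theta,S(\hat J))$, then $J(\theta)\le\hat J(\theta)$.*

Part (b) allows $\theta$ to be confused with other clusters of $J$, since these only add weight on the side of $J$. This is why the clusters of just one mixture have to be counted.

## 3. Mixtures with Random Covariates

In the second model every cluster has its own covariate distribution.

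**Model 2.** The parameter consists of a finite set $S\subset T$, proportions $\pi_\theta>0$ with $\sum_{\theta\in S}\pi_\theta=1$, and distributions $G_\theta$, $\theta\in S$, from a given class $\mathcal G$ of distributions on $\mathcal X$. For Borel sets $B\subseteq\mathcal X$ and $C\subseteq\mathbb R$,

$$\Pr(\mathbf X\in B,\ Y\in C)=\sum_{\theta\in S}\pi_\theta\int_BP_{\mathbf x,\theta}(C)\,dG_\theta(\mathbf x).$$

Indexing by $\theta$ expresses the requirement, made in Hennig's parameter set $\Omega_2$, that different clusters differ in $(\boldsymbol\beta,\sigma^2)$.

Put $M_\theta:=\pi_\theta G_\theta$ for $\theta\in S$ and $M_\theta:=0$ otherwise. These measures determine the whole parameter, because $S=\{\theta:M_\theta\ne0\}$, $\pi_\theta=M_\theta(\mathcal X)$ and $G_\theta=M_\theta/\pi_\theta$. Hats refer to a second parameter value. Lemma 2.4(b) has the following integrated form.

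**Lemma 3.1.** *If two parameter values give the same distribution of $(\mathbf X,Y)$, then $M_\theta(B)\le\hat M_\theta(B)$ for every $\theta\in T$ and every Borel set $B$ disjoint from $A(\theta,\hat S)$.*

Inside $A(\theta,\hat S)$, mass can sometimes be passed from one cluster to another without changing the data distribution (Hennig 2000, Example 3.1). If this set has no mass, everything is identified. If it merely fails to have full mass, the regression and scale parameters still are.

**Theorem 3.2.** *If every $G\in\mathcal G$ gives probability zero to every hyperplane, then the whole parameter of Model 2 is identifiable.*

**Theorem 3.3.** *Let $k\in\mathbb N$, and suppose that no $G\in\mathcal G$ gives probability one to a union of at most $k$ hyperplanes. Then $S$ is identifiable in Model 2 under the restriction $|S|\le k$.*

These are Hennig's Theorems 3.2 and 3.3. He states the latter with $|S|<k$.

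## 4. Fixed Partitions

In the third model the assignment of observations to clusters is part of the parameter.

**Model 3.** A design $(\mathbf x_i)_{i\in I}$ is given. The parameter is a map $\gamma:I\to T$ with finite image. The responses $Y_i$ are independent with distributions $P_{\mathbf x_i,\gamma(i)}$.

The map $\gamma$ itself is not identifiable in general, because a design point at which two clusters are confused can be assigned to either (Hennig 2000, Example 4.1). The next result, his Theorem 4.3, concerns its image. It needs only part (a) of Lemma 2.4.

**Theorem 4.1.** *The set $\gamma(I)$ is identifiable in Model 3 under the restriction*

$$|\gamma(I)|<h(\{\mathbf x_i:\gamma(i)=\theta\})\quad\text{for all }\theta\in\gamma(I).\tag{1}$$

## 5. Conclusion

Hennig's four theorems have one explanation. A cluster can be confused with each different cluster of a competing parameter on at most one hyperplane. Away from these hyperplanes, the competitor has to supply at least the full weight of that cluster. For random covariates, this replaces the successive identification of regression parameters, proportions and covariate distributions by one inequality between measures.

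Normality serves only to show that a finite mixture determines the total weight of each pair of location and scale. The proofs therefore also cover the extension, noted by Hennig, to location-scale families whose finite mixtures are identifiable.

Example 2.1 shows that "$<h$" in Theorem 2.2 cannot be replaced by "$\le h$" for all designs. It does not show that the bound is necessary for each particular design.

## Appendix

**Proof of Lemma 2.4.** (a) Let $\theta=(\boldsymbol\beta,\sigma^2)$ and $\eta=(\mathbf b,\tau^2)\ne\theta$. The equation $P_{\mathbf x,\theta}=P_{\mathbf x,\eta}$ has no solution unless $\tau^2=\sigma^2$. In that case it reads $\mathbf x'(\boldsymbol\beta-\mathbf b)=0$ with $\boldsymbol\beta\ne\mathbf b$, which defines a hyperplane or the empty set.

(b) Distinct Gaussian distributions $\mathcal N(a_j,v_j)$, $v_j\ge0$, are linearly independent. Indeed, a finite linear relation with nonzero coefficients $c_j$ would give, by taking moment generating functions,

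$$\sum_jc_j\exp(a_jt+v_jt^2/2)=0\quad\text{for all }t.$$

Dividing by the exponential with the lexicographically largest $(v_j,a_j)$ and letting $t\to\infty$ would show that its coefficient is zero.

Hence, after equal components are collected, $P_{\mathbf x,\theta}$ has the same coefficient in $F_{\mathbf x,J}$ as in $F_{\mathbf x,\hat J}$. The first coefficient is at least $J(\theta)$. The second is exactly $\hat J(\theta)$, because $\mathbf x\notin A(\theta,S(\hat J))$. ∎

**Proof of Theorem 2.2.** Let $\theta\in T$. Under either assumption, Lemma 2.4(a) shows that $A(\theta,S(\hat J))$ is a union of fewer than $h$ hyperplanes, so it misses some $\mathbf x_i$. The distribution of $Y_i$ is $F_{\mathbf x_i,J}=F_{\mathbf x_i,\hat J}$, so Lemma 2.4(b) gives $J(\theta)\le\hat J(\theta)$. Both sides sum to one over $\theta$. Hence $J=\hat J$. ∎

This completes the proof of the main theorem. The remaining proofs concern Models 2 and 3.

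**Proof of Lemma 3.1.** Let $\mu=\sum_\theta M_\theta=\sum_\theta\hat M_\theta$ be the distribution of $\mathbf X$, and put

$$J_{\mathbf x}(\theta):=\frac{dM_\theta}{d\mu}(\mathbf x),\qquad\hat J_{\mathbf x}(\theta):=\frac{d\hat M_\theta}{d\mu}(\mathbf x),$$

taking the density of a zero measure to be identically zero. For $\mu$-almost every $\mathbf x$ these are mixing distributions, and $S(\hat J_{\mathbf x})\subseteq\hat S$. By the definition of Model 2, for all Borel sets $D$ and $C$,

$$\int_DF_{\mathbf x,J_{\mathbf x}}(C)\,d\mu(\mathbf x)=\Pr(\mathbf X\in D,\ Y\in C)=\int_DF_{\mathbf x,\hat J_{\mathbf x}}(C)\,d\mu(\mathbf x).$$

Taking $C=(-\infty,y]$ for all rational $y$ shows that $F_{\mathbf x,J_{\mathbf x}}=F_{\mathbf x,\hat J_{\mathbf x}}$ for $\mu$-almost every $\mathbf x$. By Lemma 2.4(b), $J_{\mathbf x}(\theta)\le\hat J_{\mathbf x}(\theta)$ for $\mu$-almost every $\mathbf x\in B$. Integrate over $B$. ∎

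**Proof of Theorem 3.2.** Take two parameter values with the same data distribution, and let $\theta\in T$. By Lemma 2.4(a), the set $A=A(\theta,\hat S)$ is $M_\theta$-null. For every Borel set $B$, Lemma 3.1 therefore gives

$$M_\theta(B)=M_\theta(B\setminus A)\le\hat M_\theta(B\setminus A)\le\hat M_\theta(B).$$

Summed over $\theta$, both ends equal $\Pr(\mathbf X\in B)$. Hence $M_\theta=\hat M_\theta$ for all $\theta$. ∎

**Proof of Theorem 3.3.** Take two parameter values with the same data distribution and $|S|,|\hat S|\le k$. Let $\theta\in S$ and $B=\mathcal X\setminus A(\theta,\hat S)$. By Lemma 2.4(a), $B$ is the complement of a union of at most $k$ hyperplanes, so $M_\theta(B)>0$. Lemma 3.1 gives $\hat M_\theta(B)>0$, and thus $\theta\in\hat S$. Hence $S\subseteq\hat S$, and by symmetry $S=\hat S$. ∎

**Proof of Theorem 4.1.** Let $\gamma$ and $\hat\gamma$ satisfy (1) and give the same data distribution, named so that $|\hat\gamma(I)|\le|\gamma(I)|$. Let $\theta\in\gamma(I)$. By (1) and Lemma 2.4(a), there is an $i$ with $\gamma(i)=\theta$ and $\mathbf x_i\notin A(\theta,\hat\gamma(I))$. The distribution of $Y_i$ is $P_{\mathbf x_i,\theta}=P_{\mathbf x_i,\hat\gamma(i)}$, which forces $\hat\gamma(i)=\theta$. Thus $\gamma(I)\subseteq\hat\gamma(I)$, and comparing sizes gives equality. ∎
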